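# On Approximating Minimum-Weight Majoritary Reasons for Random Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Majoritary reasons are abductive explanations designed for random forests. When the explainee attaches a weight to each feature, the preferred ones are those of minimum weight. Finding one is NP-hard, and the MaxSAT approach of Audemard *et al.* offers no bound on the weight obtained when the solver is stopped early. We give deterministic polynomial-time algorithms that come with such a bound. For a Boolean forest $F$ with $m$ trees of any depth and $|F|$ nodes, they return a majoritary reason whose weight is within a factor $O(|F|^{1/4+\varepsilon})$ of the minimum, for any fixed $\varepsilon>0$, and also within a factor $O((m\log m)^{1/3}\log|F|)$. Both exponents are conditionally optimal: $1/4$ under the Hypergraph Dense versus Random conjecture, and $1/3$ unless 3SAT with $s$ clauses can be solved in randomized time $2^{O(s^{1-\eta})}$ for some $\eta>0$. We also determine the largest possible number of minimum-size sufficient reasons for a decision tree of a given size.

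## 1 Introduction

A person affected by the decision of a classifier may ask which features were enough to force it. *Abductive explanations* [Ignatiev *et al.*, 2019] answer this question. The irredundant ones, called *sufficient reasons* [Darwiche and Hirth, 2020], are hard to compute for random forests [Izza and Marques-Silva, 2021]. *Majoritary reasons* [Audemard *et al.*, 2022b] avoid this obstacle: they force the votes of a majority of the trees, and one of them can be found greedily.

Since an instance may have many reasons, Audemard *et al.* [2022a] choose among them according to the preferences of the explainee. They obtain polynomial-time algorithms for three of their four preference models. The fourth asks for a *minimum-weight majoritary reason*. This problem is NP-hard, and their Proposition 5 reduces it to WEIGHTED PARTIAL MAXSAT. They suggest interrupting an anytime solver on difficult inputs, and observe that nothing then bounds the distance to the optimum. Later work includes other solver encodings [Takemura *et al.*, 2026], parameterized analyses of ensemble explanations [Ordyniak *et al.*, 2024], and approximations of probabilistic explanations [Bounia and Koriche, 2023]. We know of no approximation guarantee stated for minimum-weight majoritary reasons.

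The closest results come from combinatorial optimization. When every tree is a conjunction, the problem is MINIMUM $k$-UNION: choose $k$ out of $m$ sets so that their union is smallest. Chlamtáč *et al.* [2017] approximate this special case within $O(m^{1/4+\varepsilon})$. For general trees, one can use the algorithm of Chlamtáč *et al.* [2023] for monotone circuits of depth four. Together with their randomized simulation of a threshold, it yields the ratio $|F|^{1/3}$ for unit weights, up to logarithmic factors.

Our main result (Proposition 5) lowers this ratio to $O(|F|^{1/4+\varepsilon})$, deterministically, for all forests and all positive integer weights. The same search procedure achieves $O((m\log m)^{1/3}\log|F|)$, which is preferable when the trees are large (Proposition 3). A lower exponent than $1/4$ would contradict the Hypergraph Dense versus Random conjecture (Proposition 6). A lower exponent than $1/3$ would give a randomized $2^{O(s^{1-\eta})}$-time algorithm for 3SAT (Proposition 7). We also replace the count $2^{\sqrt{n-1}}$ in Proposition 1 of [Audemard *et al.*, 2022a] by the exact maximum, which is $\Theta(3^{n/3})$.

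Section 2 fixes the notation, and Section 3 casts the problem as a covering problem. The algorithms are in Section 4 and the lower bounds in Section 5. Section 6 concludes. All proofs are given in a final appendix.

## 2 Decision Trees and Random Forests

Let $[n]=\{1,\dots,n\}$ and $H_n=1+\frac12+\dots+\frac1n$. An *instance* $\boldsymbol x\in\{0,1\}^n$ assigns values to the Boolean features $X_n=\{x_1,\dots,x_n\}$. We view terms as sets of literals, and write $t_{\boldsymbol x}$ for the set of literals true in $\boldsymbol x$. A term *implies* a Boolean function if the function equals 1 on every instance satisfying the term.

A *decision tree* $T$ is a binary tree whose internal nodes test features and whose leaves carry 0 or 1. No feature is tested twice along a path. A *random forest* $F=\{T_1,\dots,T_m\}$ returns 1 when more than half of its trees do. Its size $|F|$ is its total number of nodes. Throughout,
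$$N=|F|,\qquad L=1+\lceil\log_2N\rceil\ge H_N .$$

Fix an instance $\boldsymbol x$. For an internal node $v$, let $\ell(v)$ be the literal of $t_{\boldsymbol x}$ on the feature tested at $v$. The *on-subtree* of $v$ is the subtree entered when $\ell(v)$ is true, and the other one is its *off-subtree*. The *clause* of a 0-leaf consists of the literals $\ell(v)$ such that the leaf lies in the off-subtree of $v$. A term $t\subseteq t_{\boldsymbol x}$ implies $T$ exactly when it contradicts every path to a 0-leaf, that is, when it meets every clause of $T$.

## 3 On Minimum-Weight Majoritary Reasons

We assume that more than half of the trees return 1 on $\boldsymbol x$. If more than half return 0, it suffices to exchange the leaf labels. In case of a tie, no majoritary reason exists.

**Definition 1** *A* majoritary reason *for $\boldsymbol x$ given $F$ is an inclusion-minimal term $t\subseteq t_{\boldsymbol x}$ implying at least $\lfloor m/2\rfloor+1$ trees of $F$. Given positive integer weights $w$ on the features, $w(t)$ is the total weight of the features in $t$, and $\mathrm{opt}$ is the least weight of a majoritary reason.*

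For a single tree, majoritary reasons are the sufficient reasons. Any subterm of $t_{\boldsymbol x}$ implying a majority of the trees can be shrunk greedily to a majoritary reason. Our algorithms end with this step, so we may ignore inclusion-minimality.

One could try to reach MINIMUM $k$-UNION by listing the sufficient reasons of each tree. However, Audemard *et al.* [2022a] exhibit trees with $2n+1$ nodes and $2^{\sqrt{n-1}}$ minimum-size sufficient reasons. The true worst case is larger. Let $\pi(n)$ be the largest product of positive integers with sum $n$, a function familiar from [Moon and Moser, 1965]. For $n\ge2$, it equals $3^{n/3}$, $4\cdot3^{(n-4)/3}$ or $2\cdot3^{(n-2)/3}$, according as $n\equiv0$, $1$ or $2\pmod3$.

**Proposition 1** *Let $n\ge2$. Given a decision tree with $2n+1$ nodes, every instance has at most $\pi(n)$ sufficient reasons. For some such tree on $X_n$, of depth at most $\lceil n/3\rceil+2$, some instance has $\pi(n)$ minimum-size sufficient reasons.*

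We therefore work directly with the clauses.

**Definition 2** *A* covering system *consists of a set $E$ of elements with positive weights $w_e$ and, for each tree $i\in[m]$, a family $\mathcal C_i$ of subsets of $E$, called clauses. A set $S\subseteq E$* satisfies *$i$ if it meets every clause of $\mathcal C_i$. An element* occurs *in $i$ if it belongs to a clause of $\mathcal C_i$. Its degree $\deg(e)$ is the number of trees in which it occurs.*

A forest and an instance define a covering system whose elements are literals. The task is to satisfy $\lfloor m/2\rfloor+1$ trees at least weight. All our systems have at most $N$ elements and $N$ clauses.

For a function $u$ and a set $c$, write $u(c)=\sum_{e\in c}u_e$. The *fractional cost* of a set $J$ of trees is
$$g(J)=\min\{w\cdot u:\ u\in\mathbb R_{\ge0}^E,\ u(c)\ge1\text{ for all }i\in J,\ c\in\mathcal C_i\}.$$
The function $g$ is monotone and subadditive. The greedy set cover algorithm finds a set of weight at most $H_N\,g(J)$ satisfying all trees of $J$ [Chvátal, 1979]. It remains to choose $J$.

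## 4 On Approximately Preferred Reasons

### 4.1 A Guarantee in the Number of Trees

Trees with an empty clause cannot be satisfied and are discarded. Trees without clauses are selected at no cost. The others are selected in rounds. In a given round, let $R$ be the set of remaining trees and $k\ge1$ the number still needed. For nonempty $J,W\subseteq R$, put
$$\operatorname{price}(J)=\frac{g(J)}{\min(|J|,k)},\qquad D_W=H_k+\frac{|W|}{k}.$$

**Probing a set of trees.** The basic operation returns a candidate subset of $W$. It also distributes a fraction of the candidate's price over the clauses of each tree of $W$, without overloading any element.

**Proposition 2** *Given a nonempty $W\subseteq R$, one can compute in polynomial time a nonempty $J_W\subseteq W$ and numbers $z_{i,c}\ge0$, for $i\in W$ and $c\in\mathcal C_i$, with the following properties. Define the loads*
$$a_{i,e}=\frac1{w_e}\sum_{c\in\mathcal C_i:\,e\in c}z_{i,c},\qquad a_e=\sum_{i\in W}a_{i,e}.$$
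*Then, for all $i\in W$ and $e\in E$,*
$$\sum_{c\in\mathcal C_i}z_{i,c}=\tfrac14\operatorname{price}(J_W),\qquad a_{i,e}\le1,\qquad a_e\le D_W.$$

**Searching for cheap sets.** The loads indicate which sets to probe next. They define the following functions from $R$ to $[0,1]$:

- for each $e\in E$, the *narrowing* function $\psi_e$, equal to $a_{i,e}$ at $i\in W$ and to 0 elsewhere;
- the *widening* function $\psi_*(i)=\max\{a_e/D_W: e\text{ occurs in }i\}$.

The *children* of $W$ are the nonempty level sets $\{i\in R:\psi(i)>\tau\}$, $0\le\tau<1$, of these functions. There are at most $N(N+1)$ of them.

In each round, the algorithm $\mathrm{COVER}(h)$ probes $R$ and its descendants over $h$ generations. It takes a candidate $J_W$ of least price and selects $\min(|J_W|,k)$ of its trees. Once enough trees have been selected, it satisfies them with the greedy set cover algorithm. Altogether it solves $N^{O(h)}$ linear programs of polynomial size.

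Narrowing and widening adapt the "hair" and "backbone" steps of [Bhaskara *et al.*, 2010; Chlamtáč *et al.*, 2017]. There, a chosen set needs all its elements. Here, a tree can be satisfied in many ways, and the loads supply the missing incidence structure. One generation already gives a cube root, much as conditioning on one element does in [Chlamtáč *et al.*, 2023].

**Proposition 3** *For $m\ge2$, $\mathrm{COVER}(1)$ yields in polynomial time a majoritary reason of weight $O((m\log m)^{1/3}\log|F|)\cdot\mathrm{opt}$.*

### 4.2 A Guarantee in the Size of the Forest

Widening is useful only if it does not reach too many trees. For MINIMUM $k$-UNION, Chlamtáč *et al.* [2017] ensure this by paying for the elements of high degree. In a forest, a long clause may reach many trees through elements of low degree. We deal with this by using the fact that the off-subtrees containing a given leaf are nested.

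**Proposition 4** *Given $F$, $\boldsymbol x$, $w$ and a positive integer $Q$, one can compute in polynomial time a term $t_0\subseteq t_{\boldsymbol x}$ with $w(t_0)\le Q$, and a covering system with at most $N$ elements and $N$ clauses. Its elements are copies of literals of $t_{\boldsymbol x}$, at most $L$ per literal, each with the weight of its literal. Moreover:*

1. *if $t\subseteq t_{\boldsymbol x}$ implies $T_i$, then the set of all copies of its literals satisfies $i$;*
2. *if $S$ satisfies $i$, then $t_0$ together with the literals having a copy in $S$ implies $T_i$;*
3. *every clause $c$ has $\sum_{e\in c}\deg(e)/w_e\le 2LN/Q$.*

Running $\mathrm{COVER}(h)$ on this system gives the main result.

**Proposition 5** *Let $h\ge1$ be an integer. Given $F$, $\boldsymbol x$ and $w$, a majoritary reason of weight*
$$O\big(|F|^{1/4+1/h}\log^4|F|\big)\cdot\mathrm{opt}$$
*can be computed deterministically in time $|F|^{O(h)}$ times a polynomial in the input length. The hidden constants are absolute.*

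Taking $h>1/\varepsilon$ gives the ratio $O(|F|^{1/4+\varepsilon})$ in polynomial time. Taking $h=L$ gives $O(|F|^{1/4}\log^4|F|)$ in quasi-polynomial time. Keeping the lighter of two outputs meets the guarantees of Propositions 3 and 5 simultaneously.

## 5 On the Limits of Approximation

Both lower bounds hold for unit weights, hence for minimum-size majoritary reasons.

**The size of the forest.** The first bound is inherited from MINIMUM $k$-UNION.

**Proposition 6** *Let $0<\varepsilon<1/4$. Suppose that minimum-size majoritary reasons can be approximated within $O(|F|^{1/4-\varepsilon})$ in polynomial time. Then, for every fixed $r$,* MINIMUM $k$-UNION *on $m_0$ sets of size at most $r$ can be approximated within $O(m_0^{1/4-\varepsilon})$ in polynomial time.*

Chlamtáč *et al.* [2017] rule out this conclusion under their Hypergraph Dense versus Random conjecture, an average-case assumption about detecting a planted subhypergraph in a random $r$-uniform hypergraph.

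**The number of trees.** For conjunctions, the exponent $1/4$ is also achievable in terms of $m$. For general trees it is not, under a worst-case assumption. The assumption is a randomized form of the one that [MIT Hardness Group *et al.*, 2026] use in place of the Exponential Time Hypothesis.

**Proposition 7** *Assume that there is no $\eta>0$ for which 3SAT with $s$ clauses has a bounded-error randomized algorithm running in time $2^{O(s^{1-\eta})}$. Then, for all constants $0<\varepsilon<1/3$ and $c\ge0$, no polynomial-time algorithm approximates minimum-size majoritary reasons within $O(m^{1/3-\varepsilon}\log^c|F|)$.*

The forests in this reduction have deep trees, and their size is bounded only quasi-polynomially in $m$. There is thus no conflict with Proposition 5.

The use of random local views of a formula, with agreement propagated along paths, comes from [Dinur and Manurangsi, 2018]. Our count of closed walks follows the method of [Janzer, 2023], with degree weights as in [Kim *et al.*, 2024].

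## 6 Conclusion

Minimum-weight majoritary reasons can be approximated in polynomial time with exponent $1/4+\varepsilon$ in the size of the forest. Up to logarithmic factors, they can also be approximated with exponent $1/3$ in the number of trees. Under the respective assumptions of Section 5, neither $1/4$ nor $1/3$ can be lowered.

These are worst-case results, and we have not evaluated the algorithms empirically. We leave open whether the exponent $1/3$ can be improved for trees of polylogarithmic depth.

## References

[Audemard *et al.*, 2022a] G. Audemard, S. Bellart, L. Bounia, F. Koriche, J.-M. Lagniez, and P. Marquis. On preferred abductive explanations for decision trees and random forests. In *Proc. of IJCAI'22*, pages 643–650, 2022.

[Audemard *et al.*, 2022b] G. Audemard, S. Bellart, L. Bounia, F. Koriche, J.-M. Lagniez, and P. Marquis. Trading complexity for sparsity in random forest explanations. In *Proc. of AAAI'22*, 2022.

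[Ben-Sasson and Sudan, 2008] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM Journal on Computing*, 38(2), 2008.

[Bhaskara *et al.*, 2010] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. In *Proc. of STOC'10*, 2010.

[Bounia and Koriche, 2023] L. Bounia and F. Koriche. Approximating probabilistic explanations via supermodular minimization. In *Proc. of UAI'23*, 2023.

[Chlamtáč *et al.*, 2017] E. Chlamtáč, M. Dinitz, and Y. Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. In *Proc. of SODA'17*, 2017.

[Chlamtáč *et al.*, 2023] E. Chlamtáč, Y. Makarychev, and A. Vakilian. Approximating red-blue set cover and minimum monotone satisfying assignment. *CoRR*, abs/2302.00213, 2023.

[Chvátal, 1979] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3):233–235, 1979.

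[Darwiche and Hirth, 2020] A. Darwiche and A. Hirth. On the reasons behind decisions. In *Proc. of ECAI'20*, pages 712–720, 2020.

[Dinur, 2007] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

[Dinur and Manurangsi, 2018] I. Dinur and P. Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. *CoRR*, abs/1805.03867, 2018.

[Ignatiev *et al.*, 2019] A. Ignatiev, N. Narodytska, and J. Marques-Silva. Abduction-based explanations for machine learning models. In *Proc. of AAAI'19*, pages 1511–1519, 2019.

[Izza and Marques-Silva, 2021] Y. Izza and J. Marques-Silva. On explaining random forests with SAT. In *Proc. of IJCAI'21*, pages 2584–2591, 2021.

[Janzer, 2023] O. Janzer. Rainbow Turán number of even cycles, repeated patterns and blow-ups of cycles. *Israel Journal of Mathematics*, 253, 2023.

[Kim *et al.*, 2024] J. Kim, J. Lee, H. Liu, and T. Tran. Rainbow cycles in properly edge-colored graphs. *Combinatorica*, 44, 2024.

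[MIT Hardness Group *et al.*, 2026] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. *CoRR*, abs/2611.02650, 2026.

[Moon and Moser, 1965] J. W. Moon and L. Moser. On cliques in graphs. *Israel Journal of Mathematics*, 3:23–28, 1965.

[Ordyniak *et al.*, 2024] S. Ordyniak, G. Paesani, M. Rychlicki, and S. Szeider. Explaining decisions in ML models: a parameterized complexity analysis. *CoRR*, abs/2407.15780, 2024.

[Takemura *et al.*, 2026] A. Takemura, M. Otani, and K. Inoue. Formally explaining decision tree models with answer set programming. *CoRR*, abs/2601.03845, 2026.

## Appendix: Proofs

Two constructions are used repeatedly, always with the instance $\mathbf 1=(1,\dots,1)$.

**Combs.** Let $c_1,\dots,c_r$ be disjoint nonempty sets of features. Their *comb* first tests one feature of $c_1$. If its value is 1, the tree continues with the comb of $c_2,\dots,c_r$, or with a 1-leaf when no set remains. Otherwise it tests the other features of $c_1$ in turn, reaching a 1-leaf as soon as one equals 1, and a 0-leaf if none does. The comb has $\sum_j|c_j|$ internal nodes, and its clauses are exactly $c_1,\dots,c_r$.

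**Padding.** Given $m_0$ trees and $1\le k\le m_0$, add $m_0-k+1$ trees consisting of a 1-leaf and $k$ trees consisting of a 0-leaf. A term implies a majority of the resulting $2m_0+1$ trees exactly when it implies at least $k$ of the original ones.

### Proof of Proposition 1

Put $\pi(0)=1$. Then $\pi(a)\pi(b)\le\pi(a+b)$ for all $a,b\ge0$, and $1+\pi(b)\le\pi(b+1)$ for $b\ge1$.

We show by induction that, for any tree $T$ with $n$ internal nodes, at most $\pi(n)$ subterms of $t_{\boldsymbol x}$ are minimal among those implying $T$. This is clear for a leaf. Otherwise, let $v$ be the root. Let $T'$ and $T''$ be its on- and off-subtrees, with $a$ and $b$ internal nodes. A term $t\subseteq t_{\boldsymbol x}$ implies $T$ exactly when both of the following hold:

1. $t$ implies $T'$;
2. $t$ contains $\ell(v)$ or implies $T''$.

The first condition has at most $\pi(a)$ minimal solutions. The second has one if $b=0$, and at most $1+\pi(b)$ otherwise, hence at most $\pi(b+1)$ in both cases. Each minimal solution of the conjunction is a union of minimal solutions of the two conditions. Their number is therefore at most $\pi(a)\pi(b+1)\le\pi(n)$.

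For equality, partition $X_n$ into $\lceil n/3\rceil$ sets of size 2 or 3 whose sizes have product $\pi(n)$, and take their comb. Its depth is at most $\lceil n/3\rceil+2$. The sufficient reasons for $\mathbf 1$ choose one feature from each set, so there are $\pi(n)$ of them, all of the same size. ∎

### Proof of Proposition 2

Write $D=D_W$. Maximize $\mu$ subject to $z\ge0$, $\sum_cz_{i,c}\ge\mu$, $a_{i,e}\le1$ and $a_e\le D$. Every tree of $W$ has a clause and no clause is empty, so the optimum $\mu$ is finite and positive.

An optimal dual solution consists of numbers $y_i\ge0$ and vectors $u,u^i\in\mathbb R^E_{\ge0}$, for $i\in W$, such that
$$\sum_iy_i=1,\qquad u(c)+u^i(c)\ge y_i\quad(c\in\mathcal C_i),\qquad D\,w\cdot u+\sum_iw\cdot u^i=\mu .$$

Let $W'=\{i:y_i>0,\ w\cdot u^i\le2\mu y_i\}$. Since $\sum_iw\cdot u^i\le\mu$, we have $y(W')\ge1/2$. Sort $W'$ so that $y_{(1)}\ge y_{(2)}\ge\cdots$, and let $J_j$ consist of its first $j$ trees. The vector $u/y_{(j)}+\sum_{i\in J_j}u^i/y_i$ is feasible in the definition of $g(J_j)$. Hence
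$$g(J_j)\le\frac{\mu}{D\,y_{(j)}}+2\mu j .$$

Let $J_W$ be a set $J_j$ of least price, and suppose that its price exceeds $4\mu$. For $j\le k$, we then have $g(J_j)>4\mu j$, so $y_{(j)}<1/(2Dj)$. For $j>k$, we have $y_{(j)}\le y_{(k)}<1/(2Dk)$. Summing gives
$$y(W')<\frac{H_k+|W|/k}{2D}=\frac12,$$
a contradiction. Thus $\operatorname{price}(J_W)/4\le\mu$. Scaling down the numbers $z_{i,c}$ separately for each $i$ gives the required equalities and preserves the load bounds. ∎

### Two facts about COVER

Suppose that a set $S$ of weight at most $B$ satisfies a majority of the trees. In every round, $S$ satisfies at least $k$ trees of $R$, because each selection reduces $k$ by the number of trees removed. Let $\lambda$ be the least price found in the round, and put
$$\rho=\frac{\lambda k}{4B}.$$

**Fact A.** *If $\rho/k\le f(k)$ in every round, where $f$ is positive and nonincreasing, then the selected trees have fractional cost at most $4B\sum_{j=1}^mf(j)$.*

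A round selecting $b\le k$ trees contributes at most $\lambda b\le4B\sum_{j=k-b+1}^kf(j)$. These ranges of $j$ are disjoint across rounds, and $g$ is subadditive.

**Fact B.** *Let $S$ be any set of weight at most $B$ satisfying all trees of a nonempty $I\subseteq R$. For every probed set $W$,*
$$\sum_{e\in S}w_e\,\psi_e(I)\ \ge\ \tfrac14\operatorname{price}(J_W)\,|W\cap I|. \tag{1}$$
*Consequently, some element $e$ has*
$$\frac{\rho}{k}\,|W\cap I|\le\psi_e(I)\le\psi_e(R)\le D_W. \tag{2}$$

The left side of (1) equals $\sum_{i\in W\cap I}\sum_{c\in\mathcal C_i}z_{i,c}|c\cap S|$, and each $|c\cap S|$ is at least 1. Inequality (2) follows by averaging, using $w(S)\le B$ and $\operatorname{price}(J_W)\ge\lambda$.

### Proof of Proposition 3

If $\mathrm{opt}=0$, no round is needed. Otherwise take $B=\mathrm{opt}$. In a given round, let $I\subseteq R$ consist of $k$ trees satisfied by an optimal solution. Put $H=H_m$ and $D=H+m/k$.

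Applying (2) to $W=R$ gives a narrowing function $\psi$ with $\rho\le\psi(I)$ and $\psi(R)\le D$. In particular, $\rho\le\min(k,D)$.

Every nonempty level set $W_\tau=\{i:\psi(i)>\tau\}$ is probed. Applying (2) to it gives
$$\rho\,|W_\tau\cap I|\le kH+|W_\tau|,$$
which also holds when $W_\tau$ is empty. Integrating over $\tau\in[0,1)$ yields $\rho^2\le\rho\,\psi(I)\le kH+D$. Fact A therefore applies with
$$f(j)=\min\left\{1,\ \sqrt{H/j}+\sqrt{m/j^3},\ H/j+m/j^2\right\}.$$

Let $K_1=m^{1/3}$ and $K_2=m^{2/3}H^{-1/3}\ge K_1$. Use the first bound for $j\le K_1$, the second for $K_1<j\le K_2$, and the third for $j>K_2$. This gives
$$\sum_{j=1}^mf(j)=O\Big(K_1+\sqrt{HK_2}+\sqrt{m/K_1}+H^2+m/K_2\Big)=O\big((mH)^{1/3}\big).$$
The greedy cover loses a further factor $H_N$. ∎

### Proof of Proposition 4

Let $s(v)$ be the number of nodes in the off-subtree of $v$ in the current forest. Start with $t_0=\emptyset$. While some literal $\ell$ has
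$$\sum_{v:\,\ell(v)=\ell}s(v)>w(\ell)\,N/Q,$$
add $\ell$ to $t_0$ and replace every node $v$ with $\ell(v)=\ell$ by its on-subtree.

No feature is repeated on a path, so the off-subtrees deleted in one step are disjoint. The step thus deletes more than $w(\ell)N/Q$ nodes, and it follows that $w(t_0)\le Q$. A term $t\subseteq t_{\boldsymbol x}$ implies the final version of $T_i$ exactly when $t\cup t_0$ implies the original one.

In the final forest, associate with each internal node $v$ the element
$$e(v)=\big(\ell(v),\lfloor\log_2s(v)\rfloor\big),$$
regarded as a copy of $\ell(v)$. Each 0-leaf contributes the clause consisting of the elements $e(v)$ such that the leaf lies in the off-subtree of $v$. The size bounds and properties 1 and 2 follow from the characterization of implication in Section 2.

For $e=(\ell,j)$, the stopping condition gives $2^j\deg(e)\le w_eN/Q$. Hence
$$\frac{\deg(e(v))}{w_{e(v)}}\le\frac{2N}{Q\,s(v)} .$$
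The off-subtrees containing a given leaf are strictly nested, so their sizes are distinct integers in $[N]$. Summing over a clause gives at most $2H_NN/Q\le2LN/Q$. ∎

### Proof of Proposition 5

If the empty term implies a majority of the trees, return it. Otherwise $\mathrm{opt}\ge1$ and $N\ge3$. For each power of two $B_0$ with $1\le B_0\le2w(t_{\boldsymbol x})$, put
$$B=LB_0,\qquad \rho_0=16L\lceil N^{1/4+1/h}\rceil,\qquad Q=\rho_0B.$$
Run $\mathrm{COVER}(h)$ on the system of Proposition 4, and convert its output to a term using property 2. Every run yields a majoritary reason, and we return the lightest. The running time is as claimed.

Consider the run with $\mathrm{opt}\le B_0<2\,\mathrm{opt}$. By property 1, a set of weight at most $B$ satisfies a majority of the trees. We show that $\rho<\rho_0$ in every round. Fact A, with $f(j)=\rho_0/j$, then bounds the weight of the output by
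$$Q+H_N\cdot4B\rho_0H_m\le5L^2\rho_0B\le10L^3\rho_0\cdot\mathrm{opt},$$
as required. Suppose, for a contradiction, that $\rho\ge\rho_0$ in some round.

**Trimming a solution.** Take $S$ of weight at most $B$, and a set $I\subseteq R$ of $k$ trees that it satisfies. Put $\kappa=k/(2B)$. While there is a subset $S'\subseteq S$ such that fewer than $\kappa\,w(S')$ trees of $I$ have an element of $S'$ occurring in them, delete $S'$ from $S$ and these trees from $I$.

At most $\kappa B=k/2$ trees are deleted in total. At the end, $|I|\ge k/2$, the set $S$ still satisfies all trees of $I$, and
$$\big|\{i\in I:\text{some element of }S'\text{ occurs in }i\}\big|\ge\kappa\,w(S')\quad\text{for all }S'\subseteq S. \tag{3}$$

**A potential.** Define $\theta\in[0,1]$ by $k=N^\theta$. Then
$$k^{1-\theta}=(N/k)^\theta=N^{\theta(1-\theta)}\le N^{1/4}. \tag{4}$$
For nonempty $W\subseteq R$, put
$$\Phi(W)=\frac{|W\cap I|}{|W|^\theta}.$$
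We have $\Phi(R)\ge(k/2)/N^\theta=1/2$, and $\Phi(W)\le N$ for all $W$.

Let $\psi:R\to[0,1]$ have $\psi(I)>0$, and let $\Phi^*$ be the largest potential of its nonempty level sets $W_\tau$. By concavity,
$$\psi(I)=\int_0^1|W_\tau\cap I|\,d\tau\le\Phi^*\int_0^1|W_\tau|^\theta\,d\tau\le\Phi^*\,\psi(R)^\theta, \tag{5}$$
with the convention $0^0=1$.

We claim that every probed $W$ with $\Phi(W)>0$ has a child $W'$ with
$$\Phi(W')\ge\frac{\rho_0}{4LN^{1/4}}\,\Phi(W). \tag{6}$$

**The case $|W|\ge k$.** Here $D_W\le2L|W|/k$. Apply (5) to the narrowing function given by (2). Some child has potential at least
$$\frac{\rho_0|W\cap I|/k}{(2L|W|/k)^\theta}\ge\frac{\rho_0}{2L\,k^{1-\theta}}\,\Phi(W).$$
By (4), this proves (6).

**The case $|W|<k$.** Here $D_W\le2L$. Put
$$\zeta=\frac{\operatorname{price}(J_W)}{4D_W}\ge\frac{\rho_0B}{2Lk},\qquad \Lambda=\frac{2LN}{\rho_0B}.$$
Apply (3) to $S'=\{e\in S:a_e/D_W>\tau\}$ and integrate over $\tau$. Using $a_e\ge\psi_e(I)$ and (1), we get
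$$\psi_*(I)\ge\frac{\kappa}{D_W}\sum_{e\in S}w_ea_e\ge\kappa\zeta\,|W\cap I| .$$
On the other hand, property 3 of Proposition 4 gives
$$\psi_*(R)\le\frac1{D_W}\sum_e\deg(e)\,a_e=\frac1{D_W}\sum_{i\in W}\sum_{c\in\mathcal C_i}z_{i,c}\sum_{e\in c}\frac{\deg(e)}{w_e}\le\Lambda\zeta\,|W| .$$
By (5), some child $W'$ has
$$\frac{\Phi(W')}{\Phi(W)}\ge\kappa\,\zeta^{1-\theta}\Lambda^{-\theta}\ge\frac k{2B}\left(\frac{\rho_0B}{2Lk}\right)^{1-\theta}\left(\frac{\rho_0B}{2LN}\right)^{\theta}=\frac{\rho_0}{4L}\left(\frac kN\right)^\theta .$$
By (4), this proves (6) again.

The factor in (6) is at least $4N^{1/h}$. Applying (6) $h$ times, starting from $R$, produces a set of potential at least $4^hN/2>N$. This is impossible. ∎

### Proof of Proposition 6

Take the elements of the sets as features. Represent each set by the comb of its singletons, and pad these $m_0$ trees with threshold $k$. A subterm of $t_{\mathbf 1}$ implies a majority of the trees exactly when it contains at least $k$ of the sets. The two problems thus have the same optimum, and any majoritary reason provides $k$ sets whose union is no larger than it. Finally, $|F|=O(rm_0)$. ∎

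### Proof of Proposition 7

We use the quasi-linear PCP theorem [Ben-Sasson and Sudan, 2008; Dinur, 2007], in the form given as Theorem 6 of [Dinur and Manurangsi, 2018]. For some constants $\gamma,\Delta>0$, a 3CNF formula with $s$ clauses can be turned in polynomial time into a 3CNF formula $\varphi$ with $s\log^{O(1)}s$ clauses such that:

- each variable occurs in at most $\Delta$ clauses;
- if the input is satisfiable, so is $\varphi$;
- otherwise, every assignment falsifies at least a fraction $\gamma$ of the clauses of $\varphi$.

By replacing a short clause $C$ with $C\vee y$ and $C\vee\overline y$ for a fresh $y$, and adjusting the constants, we may assume that each clause has three distinct variables. Let $Z$ be the set of variables occurring in $\varphi$, and let $\nu=|Z|$. There are at least $\nu/3$ clauses. We may assume that $\nu$ is large.

**The forest.** Fix an even integer $r\ge8/\varepsilon$, and let $\beta=1/(10r^2+40)$. Choose a power of two $\alpha=\Theta(\nu^{-\beta})$, and put
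$$\xi=\alpha^{2r^2+8}=\Theta(\nu^{-1/5}),\qquad q=2^{\lceil\sqrt\nu\rceil}.$$
Note that $\nu=q^{o(1)}$. Create $r$ groups of $q$ *views*, and make the following random choices independently.

- For each view $u$, form $A_u\subseteq Z$ by including each variable with probability $\alpha$.
- Create $q^2$ *tests*. Each test $p$ picks one uniformly random view from each group. Put $K_p=\bigcap_{u\in p}A_u$.
- For each test $p$, choose a uniformly random function $\chi_p:\{0,1\}^{K_p}\to[q]$.

A *label* on $u$ is a pair $(u,f)$, where $f:A_u\to\{0,1\}$ satisfies every clause of $\varphi$ whose variables all lie in $A_u$. The labels are the features of the forest.

For each test $p$ and each $j\in[q]$, let $T_{p,j}$ be the comb of the $r$ disjoint sets
$$\{\text{labels }(u,f):\chi_p(f|_{K_p})=j\},\qquad u\in p.$$
If one of these sets is empty, let $T_{p,j}$ be a 0-leaf. Pad these $q^3$ trees with threshold $q^2$, so that $m=2q^3+1$.

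If $\varphi$ is satisfiable, the $rq$ restrictions of a satisfying assignment form a term implying one tree per test. Thus $\mathrm{opt}\le rq$.

**Properties of the random choices.** With probability $1-o(1)$, the following hold.

**(P1)** For every nonempty set $U$ of at most $2r^2$ views, the fraction of variables in $\bigcap_{u\in U}A_u$ is within $\xi$ of $\alpha^{|U|}$. The fraction of clauses of $\varphi$ with all their variables in this intersection is within $\xi$ of $\alpha^{3|U|}$.

The stated values are the expectations. Changing the memberships of one variable changes either fraction by at most $3\Delta/\nu$. McDiarmid's inequality bounds each failure probability by $2\exp(-2\xi^2\nu/(9\Delta^2))=\exp(-\Omega(\nu^{3/5}))$, and there are $2^{O(\sqrt\nu)}$ sets $U$. In particular, (P1) gives $|A_u|\le2\alpha\nu$.

**(P2)** Two distinct views lie together in at most $\nu$ tests.

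For a fixed pair, the failure probability is at most $\binom{q^2}{\nu}q^{-2\nu}\le1/\nu!$. There are at most $(rq)^2$ pairs.

**(P3)** For every set $U$ of at most $q^{1-\varepsilon}$ views, fewer than $q/4$ tests have $r/2$ or more views in $U$.

A given test does so with probability at most $2^rq^{-\varepsilon r/2}\le2^rq^{-4}$. The total failure probability is therefore at most $2^{rq}(2^rq^{-2})^{q/4}=o(1)$.

Given a set $S$ of labels, call a view *light* if $S$ has at most $q^{1-\varepsilon}$ labels on it. Call a pair $(p,j)$ *accidental* if $S$ contains $r/2$ labels, on distinct light views of $p$, whose restrictions to $K_p$ are pairwise distinct and are all mapped to $j$ by $\chi_p$.

**(P4)** Every set $S$ of at most $q^{2-2\varepsilon}$ labels has fewer than $q^2/4$ accidental pairs.

Fix the sets $A_u$, the tests and $S$. Choose $q^2/4$ distinct pairs and witnessing labels for each of them. There are at most $q^3(rq^{1-\varepsilon})^{r/2}$ choices per pair. Each pair prescribes $r/2$ distinct entries of a function $\chi_p$. If two pairs prescribe the same entry, their prescriptions conflict. Otherwise they hold independently, each with probability $q^{-r/2}$. The failure probability for $S$ is thus at most
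$$\big(r^{r/2}q^{3-\varepsilon r/2}\big)^{q^2/4}\le\big(r^{r/2}/q\big)^{q^2/4}.$$
There are at most $rq2^\nu$ labels, hence only $2^{o(q^2)}$ sets $S$. A union bound proves (P4).

**Soundness.** Assume (P1)–(P4), and suppose that a set $S$ of at most $q^{2-2\varepsilon}$ labels implies $q^2$ of the trees $T_{p,j}$. We construct an assignment falsifying less than a fraction $\gamma$ of the clauses of $\varphi$.

*Step 1: a graph of agreements.* At most $q^{1-\varepsilon}$ views are not light. By (P3) and (P4), at least $q^2/2$ of the implied trees $T_{p,j}$ have more than $r/2$ light views in $p$, with $(p,j)$ not accidental. For each of them, $S$ contains two labels on distinct views of $p$ that have the same restriction to $K_p$, and this restriction is mapped to $j$. Join these two labels by an edge marked $p$.

A label and a test determine $j$, so the edges at any one label have distinct marks. The resulting multigraph has at least $q^2/2$ edges and at most $q^{2-2\varepsilon}$ vertices. Repeatedly deleting vertices of degree less than $q^{2\varepsilon}/2$ leaves a nonempty multigraph in which every label $a$ has degree $d_a\ge q^{2\varepsilon}/2$.

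Give a step from $a$ to $b$ along an edge the weight $(d_ad_b)^{-1/2}$, and give a walk the product of the weights of its steps. Let $M(a,b)$ be the total weight of the steps from $a$ to $b$. The matrix $M$ is symmetric and fixes the vector $(\sqrt{d_a})_a$, so $\operatorname{tr}M^{2r}\ge1$. Hölder's inequality, applied to its at most $q^2$ eigenvalues, gives
$$\operatorname{tr}M^{2r-2}\le q^{2/r}\big(\operatorname{tr}M^{2r}\big)^{1-1/r}\le q^{\varepsilon}\operatorname{tr}M^{2r}. \tag{7}$$

Draw a closed walk $a_0,a_1,\dots,a_{2r}=a_0$, together with its edges, with probability equal to its weight divided by $\operatorname{tr}M^{2r}$. This distribution is invariant under rotation. Given $(a_0,a_r)$, the first half $P$ and the reversed second half $P'$ are independent and identically distributed. Let $u_i$ be the view of $a_i$.

*Step 2: views rarely repeat.* A step from $a$ along an edge marked $p$ *discovers* the $r-1$ views of $p$ other than the view of $a$. Call a closed walk *clean* if no two of its steps discover a common view.

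A closed walk that is not clean has a rotation made of three parts: a walk of length $r$ from some $a$ to some $b$, a step $\sigma$ from $b$ to some $b'$ that discovers a view already discovered by that walk, and a walk of length $r-1$ from $b'$ to $a$. Given $a$ and $\sigma$, let $\omega(a,\sigma)$ be the total weight of the possible first parts.

A first part discovers at most $r^2$ views. By (P2) and the distinctness of marks, each view is discovered by at most $\nu$ steps from $b$. Hence
$$\omega(a,\sigma)\le M^r(a,b),\qquad\sum_{\sigma\text{ from }b}\omega(a,\sigma)\le r^2\nu\,M^r(a,b).$$
By the Cauchy–Schwarz inequality,
$$\begin{aligned}
\sum_{a,\sigma}\frac{\omega(a,\sigma)\,M^{r-1}(b',a)}{\sqrt{d_bd_{b'}}}
&\le\Big(\sum_{a,\sigma}\frac{\omega(a,\sigma)^2}{d_b}\Big)^{1/2}\Big(\sum_{a,\sigma}\frac{M^{r-1}(b',a)^2}{d_{b'}}\Big)^{1/2}\\
&\le\big(2r^2\nu q^{-2\varepsilon}\operatorname{tr}M^{2r}\big)^{1/2}\big(\operatorname{tr}M^{2r-2}\big)^{1/2}.
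\end{aligned}$$
There are $2r$ rotations. By (7), the random closed walk fails to be clean with probability at most $2r(2r^2\nu q^{-\varepsilon})^{1/2}$, which is at most $\xi$ for large $\nu$.

*Step 3: opposite labels nearly agree.* Let $\operatorname{dis}(a,b)$ be the fraction of variables of $Z$ on which the labels $a$ and $b$ are both defined and differ. Let $K(P)$ be the intersection of the sets $K_p$ over the marks of $P$. All labels of $P$ agree on $K(P)$, and $K(P)$ is contained in $A=A_{u_0}\cap A_{u_r}$. Put
$$\vartheta=\alpha^{r(r-1)-1},\qquad\phi_P=\mathbf 1_{K(P)}-\vartheta\,\mathbf 1_A,$$
and define $\phi_{P'}$ likewise. Inner products are averages over $Z$.

In a clean walk, $u_0\ne u_r$, because step $i$ discovers $u_i$. The tests of each half contain exactly $r(r-1)+1$ views, and those of the whole walk contain exactly $2r(r-1)$. By (P1), up to an error $\xi$:

- $A$ has density $\alpha^2$;
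- $K(P)$ and $K(P')$ have density $\alpha^2\vartheta$;
- $K(P)\cap K(P')$ has density $\alpha^2\vartheta^2$.

The main terms in $\langle\phi_P,\phi_{P'}\rangle$ cancel, leaving at most $4\xi$. For any other walk the inner product is at most 1. By Step 2 and conditional independence,
$$5\xi\ge\mathbb E\langle\phi_P,\phi_{P'}\rangle=\mathbb E\,\big\|\mathbb E[\phi_P\mid a_0,a_r]\big\|^2\ge\vartheta^2\,\mathbb E\operatorname{dis}(a_0,a_r).$$
The last inequality holds because $\phi_P=-\vartheta$ wherever $a_0$ and $a_r$ differ. With $\delta=6\alpha^8$, we obtain
$$\mathbb E\operatorname{dis}(a_0,a_r)+\Pr[u_0=u_r]\le5\xi/\vartheta^2+\xi\le\delta .$$

By rotation, the same bound holds for the pair $(a_{r/2},a_{3r/2})$. These are the midpoints of $P$ and $P'$, so they are independent and identically distributed given $(a_0,a_r)$. Fixing a suitable value of $(a_0,a_r)$ yields a distribution on labels such that two independent samples $a=(u,f)$ and $a'=(u',f')$ satisfy
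$$\mathbb E\operatorname{dis}(a,a')+\Pr[u=u']\le\delta. \tag{8}$$

*Step 4: decoding.* For $z\in Z$ and $b\in\{0,1\}$, let $p_b(z)=\Pr[z\in A_u\text{ and }f(z)=b]$. Let $f^*(z)$ be a value $b$ maximizing $p_b(z)$, and put $\operatorname{err}(z)=\min(p_0(z),p_1(z))$. By (8),
$$\mathbb E_z\operatorname{err}(z)^2\le\mathbb E_z\,2p_0(z)p_1(z)\le\delta .$$

For a clause $C$ of $\varphi$, let $\operatorname{cov}(C)$ be the probability that $A_u$ contains all its variables. By (P1) and (8), $\mathbb E_C\operatorname{cov}(C)\ge\alpha^3-\xi$ and $\mathbb E_C\operatorname{cov}(C)^2\le\alpha^6+\xi+\delta$. Hence
$$\mathbb E_C\big(\operatorname{cov}(C)-\alpha^3\big)^2\le\delta+3\xi\le2\delta .$$

If $f^*$ falsifies $C$, then every label defined on all variables of $C$ differs from $f^*$ on one of them. So $\operatorname{cov}(C)\le\sum_{z\in Var(C)}\operatorname{err}(z)$, and
$$\alpha^3\le|\operatorname{cov}(C)-\alpha^3|+\sum_{z\in Var(C)}\operatorname{err}(z).$$
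Sum this inequality over the falsified clauses and divide by the number of clauses. Each variable occurs at most $\Delta$ times and there are at least $\nu/3$ clauses. The fraction of falsified clauses is therefore at most
$$\alpha^{-3}\big(\sqrt{2\delta}+3\Delta\sqrt\delta\big)=O(\alpha),$$
which is less than $\gamma$ for large $\nu$. This proves soundness.

**Deciding 3SAT.** Suppose that the approximation algorithm of the statement exists. Draw the sets $A_u$, and reject if one has more than $2\alpha\nu$ variables. Otherwise build the forest, in time $2^{O(\nu^{1-\beta})}$. Reject if fewer than $q^2$ trees $T_{p,j}$ return 1 on $\mathbf 1$. Otherwise run the approximation algorithm, and accept exactly when its reason has at most $q^{2-2\varepsilon}$ literals.

If the input is unsatisfiable, soundness shows that we reject with probability $1-o(1)$. If it is satisfiable, then with probability $1-o(1)$ we obtain a reason of size at most
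$$rq\cdot O\big(m^{1/3-\varepsilon}\log^c|F|\big)=q^{2-3\varepsilon+o(1)},$$
and we accept. Since $\nu\le s\log^{O(1)}s$, the total running time is $2^{O(s^{1-\beta/2})}$. This contradicts the assumption. ∎
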